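# Critical Simulated Annealing for Nondegenerate Global Optimization Problems: Stretched-Exponential Convergence and a Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a simulated annealing algorithm with bounded steps in which both the temperature and the step radius are tied to the gap between the current value and the record. The temperature is obtained by dividing a corrected gap by a chi-square variable with $\nu$ degrees of freedom. The algorithm uses no cooling schedule, derivatives, restarts, or knowledge of the optimal value. Consider Morse functions on a convex body in $R^d$, with a unique global minimizer and no constrained stationary point on the boundary. We prove that, for $\nu=d$, the iterates and the candidate points converge in probability to the global minimizer with error $\exp(-\Theta(\sqrt k))$. No other $\nu$ gives convergence on the whole class. The exponent $1/2$ is the best possible almost sure exponent among globally convergent algorithms with local steps which draw temperature and radius from an equilibrium law, revised only when a candidate is close to the record. With $\nu>d$ and rare reheatings, the rate becomes geometric, for every continuous function with a unique, interior, nondegenerate global minimizer.

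**Key Words.** Global optimization, simulated annealing, convergence rates, null recurrence.

## 1. Introduction

Consider the problem

$$f^*=\min_{x\in X}f(x),$$

where $X\subset R^d$ is compact, convex, and full-dimensional, and $f$ is continuous. Put $f=+\infty$ outside $X$. We write $S(x,r)$ for the closed ball, $m$ for Lebesgue measure, and $B_\epsilon=\{x:f(x)\le f^*+\epsilon\}$. Given a maximal step $\bar R>0$, the algorithms of this paper have the following structure.

Step 1. Choose $Y_0\in X$. Set $f_0^*=f(Y_0)$ and $k=0$.

Step 2. Choose a temperature $t_k>0$ and a radius $R_k\in(0,\bar R]$, possibly at random, using only the points and values observed so far.

Step 3. Draw the candidate $X_{k+1}$ uniformly in $S(Y_k,R_k)$.

Step 4. Set $Y_{k+1}=X_{k+1}$ with probability

$$\min\{1,\exp((f(Y_k)-f(X_{k+1}))/t_k)\},\tag{1}$$

and $Y_{k+1}=Y_k$ otherwise.

Step 5. Update the record, $f^*_{k+1}=\min\{f_k^*,f(X_{k+1})\}$, increase $k$, and return to Step 2.

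Locatelli (Ref. 1) proposed making both $t_k$ and $R_k$ small when $f(Y_k)$ is within a fixed margin of the record. His aim was convergence of the candidates themselves, so that function evaluations are eventually spent near the optimum. His theorem needs very slow schedules and a margin which depends on $f$.

We ask how much this double feedback can achieve. Let $u_k$ be the gap $f(Y_k)-f_k^*$ plus a self-adjusting margin, and set

$$t_k=2u_k/\chi_k,\qquad R_k=\min\{\sqrt{t_k},\bar R\},\tag{2}$$

where the $\chi_k$ are independent chi-square variables with $\nu>0$ degrees of freedom. Our first three results concern a nondegenerate class of functions which contains the Morse functions described in the abstract.

- For $\nu=d$, the errors of $Y_k$ and $X_k$ are $\exp(-\Theta(\sqrt k))$ in probability (Theorem 5.1).
- For $\nu>d$, the algorithm can be trapped at a nonglobal minimizer. For $\nu<d$, it does not concentrate (Theorem 5.2).
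- Suppose $\bar R<\operatorname{diam}(X)/2$. In a large class of equilibrium algorithms containing (2), global convergence excludes an almost sure rate $\exp(-k^\gamma)$ with $\gamma>1/2$ (Theorem 5.3).

The last result assumes nondegeneracy only at the global minimizer. With $\nu>d$ and rare reheatings, $P[X_k\notin B_\epsilon]\le C\log(k/\epsilon)/k$, and the expected first hitting time of $B_\epsilon$ is $O(\log(1/\epsilon))$ (Theorem 5.4). All constants depend on $f$ and $d$.

The intuition is as follows. While the record and the margin stay fixed, (2) defines a chain which is reversible for the density $u^{-\nu/2}$. Near a quadratic minimum, the dyadic shell at distance $r$ then has mass of order $r^{d-\nu}$. For $\nu=d$, the shell index behaves like an unbiased random walk. Such a walk climbs out of every well, yet at time $k$ it is typically about $\sqrt k$ shells deep. The difficulty is that the record changes the chain whenever the walk reaches its deepest shells.

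Section 2 reviews earlier work, and Section 3 gives the algorithm and the assumptions. Section 4 contains the local estimates, and Section 5 the main results.

## 2. Convergence Results in the Literature

If every step can reach all of $X$, any cooling to zero gives convergence of $Y_k$ (Ref. 2), but the candidates do not converge. With local steps, the classical conditions require logarithmic cooling (Refs. 3 and 4). The condition in Ref. 1 likewise excludes radii of order $o(1/\log k)$ near the record. That paper does allow nonuniform candidate distributions and some types of minimizer which we do not treat.

Faster convergence is known when $f^*$ is given. A temperature depending on $f-f^*$ appears in Ref. 5, and hitting times for known $f^*$ are bounded in Ref. 6. Miclo (Ref. 7) and Benaïm and Miclo (Ref. 8) study the diffusion with generator $(f-f^*)\Delta-b\,\nabla f\cdot\nabla$ for a Morse function. In Ref. 8, it is shown to converge exponentially for $b>d/2-1$, to be positive recurrent for $b<d/2-1$, and to concentrate in time average at equality. This is the work closest to ours, and its threshold corresponds to $\nu=d$. Our results show that, for (2), where $f^*$ must be learned, only the threshold value works.

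Engquist, Ren, and Yang (Refs. 9 and 10) prove algebraic rates for state-dependent noise, again using $f^*$. In Ref. 10, they single out the replacement of $f^*$ by the record as a much harder problem. Tuning by the record is also suggested in Ref. 11.

Fast rates for the best point found, as opposed to the current candidate, can be obtained in other ways. Ref. 12 gives polylogarithmic hitting times for annealing on nondegenerate functions. Refs. 13 and 14 obtain geometric rates by combining gradient descent with a Langevin explorer. The explorer either never concentrates or is stopped at a time chosen from information about $f$.

Several ingredients of (2) have precedents. Romeijn and Smith (Ref. 15) use twice an estimated gap, divided by a chi-square quantile, as the temperature. Treating the temperature as an auxiliary random variable is the idea of simulated tempering (Ref. 16). Weights which decay like a power of the gap near the minimum occur in Refs. 17 and 18. We know of no earlier proof of a superpolynomial rate for the candidates of an annealing algorithm with local steps, no schedule, and unknown $f^*$.

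## 3. Algorithm and Assumptions

Choose $\delta_0>0$ and put

$$u_k=f(Y_k)-f_k^*+\delta_k,\qquad H_k=f_k^*+\delta_k .$$

Iteration $k$ is a *hit* if $f(X_{k+1})\le H_k$. The margin is updated by

$$\delta_{k+1}=(\delta_k+f_k^*-f_{k+1}^*)/2\ \text{ at a hit},\qquad \delta_{k+1}=\delta_k\ \text{ otherwise}.\tag{3}$$

Steps 1–5 with (2) and (3) define the algorithm $SA(\nu)$. Its state $(Y_k,f_k^*,\delta_k)$ is a time-homogeneous Markov chain. We always have $\delta_{k+1}\ge\delta_k/2$, and at a hit

$$H_{k+1}=(H_k+f_{k+1}^*)/2=H_k-\delta_{k+1},\qquad f(Y_{k+1})\le H_k.\tag{4}$$

Thus $H_k$ is nonincreasing and $u_k$ is bounded.

Put $\beta=\nu/2$ and $\theta=\nu-d$. The letters $c,C$ denote positive constants depending on $f,X,\nu,\bar R,\delta_0$, and $\asymp$ means equality up to such constants. The history before $t_k$ is drawn is denoted by $\mathcal F_k$. We use Lévy's form of the Borel–Cantelli lemma: for $A_k\in\mathcal F_{k+1}$, almost surely the partial sums of $\sum1_{A_k}$ and $\sum P[A_k|\mathcal F_k]$ are both bounded or have ratio tending to 1.

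Given the state, let $u(x)=f(x)-f_k^*+\delta_k$ and $R(t)=\min\{\sqrt t,\bar R\}$. At $Y_k=x$, the temperature has density $\Gamma(\beta)^{-1}u(x)^\beta t^{-\beta-1}e^{-u(x)/t}$. Multiplying by (1), we find that accepted moves to $y\in X$ have density

$$p(x,y)=u(x)^\beta w(x,y),\qquad w(x,y)=\int_0^\infty\frac{e^{-\max\{u(x),u(y),0\}/t}\;1\{|x-y|\le R(t)\}}{\Gamma(\beta)\,t^{\beta+1}\,m(S(0,R(t)))}\,dt.\tag{5}$$

The function $w$ is symmetric and vanishes for $|x-y|>\bar R$. Otherwise, the integral runs over $t\ge|x-y|^2$. Since $R(t)^{-d}\asymp t^{-d/2}+1$,

$$w(x,y)\asymp\big(\max\{u(x),u(y),0\}+|x-y|^2\big)^{-(\nu+d)/2},\qquad |x-y|\le\bar R.\tag{6}$$

For $a\in(0,1]$, we say that $f$ has *slope* $\rho$ at $x$ if

$$m\{y\in S(x,r):f(y)\le f(x)-a\rho r\}\ge a\,m(S(x,r)),\qquad 0<r\le a\rho .$$

An interior point $z$ is a *regular minimizer* if, for some $a$ and all $x\in S(z,a)$, the function has slope $|x-z|$ at $x$ and

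$$a|x-z|^2\le f(x)-f(z)\le|x-z|^2/a.\tag{7}$$

**Assumption 3.1.** The global minimizer $x^*$ is unique and regular.

The second assumption excludes flat traps elsewhere. Neither assumption requires differentiability.

**Assumption 3.2.** There are $a\in(0,1]$ and a finite set $Z\subset X$ such that $f$ has slope $\operatorname{dist}(x,Z)$ at every $x\in X$. Each $z\in Z$ either is a regular minimizer or satisfies

$$m\{y\in S(z,r):f(y)<f(z)\}\ge a\,m(S(z,r)),\qquad 0<r\le a.$$

**Proposition 3.1.** Let $f$ be the restriction to $X$ of a $C^2$ function, with a unique global minimizer. Suppose that every $x$ with $\nabla f(x)\cdot(y-x)\ge0$ for all $y\in X$ is interior and has a nonsingular Hessian. Then both assumptions hold.

**Proof.** These points form a compact discrete set, which we take as $Z$. Near $z\in Z$, we have $|\nabla f(x)|\ge c|x-z|$, and all the requirements follow from Taylor's formula.

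For $x\notin Z$, there is a ball $B\subset X$ such that $\nabla f(x')\cdot(y-x')\le-c$ for $y\in B$ and $x'$ near $x$. For small $r$, the set $x'+(r/\operatorname{diam}X)(B-x')$ lies in $X\cap S(x',r)$ and has measure $cr^d$. On this set, $f\le f(x')-cr$. Compactness makes the constants uniform outside a neighborhood of $Z$. □

The first lemma shows that the margin recovers when it is too small for the slope.

**Lemma 3.1.** There are $M_0\ge1$ and $p_0>0$ with the following property. If $f$ has slope $\rho\le\operatorname{diam}X$ at $Y_k$ and $\rho^2\ge M_0u_k$, then, with conditional probability at least $p_0$, iteration $k$ is a hit and $\delta_{k+1}\ge a\rho\sqrt{u_k}/4$.

**Proof.** The event $u_k\le t_k\le4u_k$ has a fixed positive probability. For large $M_0$, it implies $R_k=\sqrt{t_k}\le a\rho$. Then, with probability at least $a$,

$$f(X_{k+1})\le f_k^*+u_k-a\rho\sqrt{u_k}\le f_k^*-a\rho\sqrt{u_k}/2 .$$

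Now apply (3). □

**Lemma 3.2.** Under Assumptions 3.1 and 3.2, almost surely $\delta_k\to0$. Moreover, either $f_k^*\to f^*$, or $Y_k\to z$ and $f_k^*\to f(z)$ for a regular minimizer $z$.

**Proof.** The slope condition and the Lebesgue density theorem show that all level sets of $f$ are null. Hence $\sup_v m\{|f-v|\le\eta\}\to0$ as $\eta\to0$.

Given $\epsilon$, choose $r\le\bar R/4$ with $S(x^*,r)\subset B_\epsilon$, and choose $n\ge2\operatorname{diam}(X)/\bar R$. The sets

$$(1-j/n)Y_k+(j/n)S(x^*,r),\qquad j=0,\dots,n,\tag{8}$$

lie in $X$, and points of consecutive sets are at most $\bar R$ apart. For a small fixed $\eta$, at least half of each set with $j\ge1$ has values differing by more than $\eta$ from any given record value. After a move to such a point, the corrected gap is at least $\eta/2$. By (5) and (6),

$$P[X_{k+n}\in B_\epsilon|\mathcal F_k]\ge c_\epsilon u_k^\beta .$$

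Suppose first that $\sum u_k^\beta=\infty$. Borel–Cantelli, applied along residue classes modulo $n$, shows that every $B_\epsilon$ is sampled infinitely often. Thus $f_k^*\to f^*$, and there are infinitely many hits. Since $H_k$ converges, (4) gives $\delta_k\to0$.

Suppose next that $\sum u_k^\beta<\infty$. Then $\delta_k\to0$ and $f(Y_k)\to F:=\lim f_k^*$. Also $t_k\to0$, because $P[t_k>\eta|\mathcal F_k]\le C(u_k/\eta)^\beta$.

Choose $M\ge M_0$ with $p_0\log(a\sqrt M/2)>\log2$. If $\operatorname{dist}(Y_k,Z)^2\ge Mu_k$ for all large $k$, Lemma 3.1 shows that $\delta_k$ is multiplied by at least $a\sqrt M/4$ with lower frequency at least $p_0$. Since it is never more than halved, this forces $\delta_k\to\infty$, a contradiction.

Hence some $z\in Z$ satisfies $|Y_k-z|^2<Mu_k$ infinitely often, and $f(z)=F$. If $z$ were not regular, (6) would give a probability at least $c$, at each such large time, of moving to a point of $S(z,\sqrt{Mu_k})$ with value below $f(z)$. This move would eventually occur, contradicting $f_k^*\ge F$.

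So $z$ is regular. It is a limit point of $Y_k$ and is isolated in the level set $\{f=F\}$. Since the steps tend to zero, $Y_k\to z$. □

## 4. Local Estimates

Fix a regular minimizer $z$, normalize so that $z=0$ and $f(0)=0$, and write $S(r)=S(0,r)$. If $z=x^*$, decrease $a$ so that (7) holds on all of $X$. In that case, this section uses only Assumption 3.1. Put

$$r_0=\min\{a,\bar R\}/8,\quad s_k=\sqrt{2H_k/a},\quad J_k=\lfloor\log_2(r_0/s_k)\rfloor,\quad V_k=\log\big(1+\log_2(H_k/\delta_k)\big).$$

A state is *admissible* if $f_k^*\ge0$ and $s_k\le r_0$. We start from an admissible state. If $z\ne x^*$, we start in $S(r_0)$ and stop at the first exit from it. New records are always accepted, so the state remains admissible.

The ball $S(s_k)$ is the *core*. The times at which $Y_k\in S(s_k)$ are the *core times* $\sigma_0<\sigma_1<\cdots$. By (4), a hit gives $f(Y_{k+1})\le2H_{k+1}$, so it is followed by a core time unless the run stops.

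Consequently, from one core time to the next, the algorithm moves as the chain (5) with a fixed function $u$, run until it returns to a fixed ball. Also, $J_{\sigma_{i+1}}\le J_{\sigma_i}+1$.

In the core, $u\le Cs_k^2$. Outside it, $u(x)\asymp|x|^2$ on $S(8r_0)$, and on all of $X$ if $z=x^*$. Thus, when $x$ and $y$ are not both in the core,

$$w(x,y)\asymp\max\{|x|,|y|\}^{-\nu-d},\qquad x,y\in S(4r_0).\tag{9}$$

The upper bound remains valid without the restriction to $S(4r_0)$ if one of the points lies in $S(r_0)$, or if $z=x^*$.

A core time is *good* if $H_k\le\Lambda\delta_k$, where the constant $\Lambda$ is chosen in the next proof.

**Lemma 4.1.**

(a) Let $N$ count an initial segment of the core times, with $\{i<N\}$ determined at time $\sigma_i$. Let $N_g$ count the good ones among them. Then $EN\le C(1+V_0+EN_g)$.

(b) The expected number of core times with $J_k\le J_0+n$ is at most $C(1+V_0+n)$.

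(c) Almost surely, if there are infinitely many core times, the good ones have positive lower density among them.

**Proof.** Consider a core time $k$. Put $W=\log_2(H/\delta)$, and use primes for values at time $k+1$. By (6), the algorithm moves into $S(\sqrt{aH}/2)$, where $f\le H/4$, with probability at least $c(u_k/H)^\beta$. Call this a *success*. It gives

$$H'\le5H/8,\qquad\delta'\ge3H/8,\qquad W'\le1.\tag{10}$$

If $u_k\ge aH/(2M_0)$, a success has probability at least $c$. Otherwise $\delta\le H/2$, so $f(Y_k)\ge H/2$ and $|Y_k|^2\ge aH/2\ge M_0u_k$. Lemma 3.1 then gives $\delta'\ge c\sqrt{H\delta}$ with probability at least $p_0$.

In both cases, there is a hit with $W'\le W/2+C$ with probability at least $c$. On the other hand, $W$ grows by at most 1 between consecutive core times.

Let $\Delta_i=\max\{V_{\sigma_{i+1}}-V_{\sigma_i},-1\}$, with $\Delta_i=-1$ if $\sigma_i$ is the last core time. Then $|\Delta_i|\le1$, and the partial sums are at least $-V_0-2$. For large $\Lambda$, we have $E[\Delta_i|\mathcal F_{\sigma_i}]\le-c$ whenever $\sigma_i$ is not good. Optional stopping gives (a), and the strong law for bounded martingale differences gives (c).

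At a good time, $u_k\ge H/\Lambda$, so a success has probability at least $c$. Three successes increase $J$ by at least 1. Thus $EN_g\le C(n+1)$ for the times counted in (b), and (a) applies. □

We turn to the excursions. Let $U_n$ be the chain (5) for the function $u$ of an admissible state with core radius $s_k$. Let $s_k\le s\le r\le r_0$, and start at $x\in S(s)$ with $u(x)>0$. Put

$$T=\min\{n\ge1:|U_n|\le s\},\qquad l=\lceil\log_2(r/s)\rceil+1,$$

and let $e_r$ be the probability of leaving $S(r)$ before $T$.

Call $x$ *active* if $u(x)\ge c_0s^2$. The constant $c_0$ is chosen so that this holds at good core times when $s=s_k$, and whenever $|x|>\max\{s_k,s/2\}$. Outside the core, we write $\pi(dy)=u(y)^{-\beta}dy$.

**Lemma 4.2.**

(a) We have $e_r\le C/l$ if $\nu=d$, and $e_r\le C(s/r)^\theta$ if $\nu>d$. For active $x$, we have $e_r\ge c/l$ if $\nu=d$, and $e_r\ge c$ if $\nu<d$.

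(b) If $\nu>d$, the chain started at $y\in S(r)\setminus S(s)$ leaves $S(r)$ before entering $S(s)$ with probability at most $C(|y|/r)^{\theta/2}$.

(c) Let $z=x^*$, let $x$ be active, and let $q$ be large. Then $1-E(1+1/q)^{-T}$ is at least $c/\sqrt q$ if $\nu=d$ and $s\le2^{-\sqrt q}r_0$. It is at least $c$ if $\nu<d$ and $s^{-\theta}\le1/q$.

(d) If $z=x^*$, the expected number of visits to $G\subset X\setminus S(s)$ before $T$ is at most $Cs^\theta\int_G|y|^{-\nu}dy$.

**Proof.** Let $A_0=S(s)$ and $A_j=S(2^js)\setminus S(2^{j-1}s)$. For (a) and (b), take $D=S(r)\setminus A_0$ and $\alpha=0$. For (c), take $D=X\setminus A_0$ and $\alpha=1/q$. With $\tau$ the exit time from $D$, put

$$\phi(y)=E_y[(1+\alpha)^{-\tau};\,U_\tau\in A_0].$$

Then $\phi=1$ on $A_0$, $\phi=0$ off $A_0\cup D$, and

$$\int w(y,y')(\phi(y')-\phi(y))\,dy'=\alpha\,\phi(y)u(y)^{-\beta},\qquad y\in D.\tag{11}$$

By the symmetry of $w$, (11) gives the Dirichlet principle

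$$\Phi:=\int_{A_0}\int_{X\setminus A_0}w(x',y)(1-\phi(y))\,dy\,dx'=\min_g\Big\{\tfrac12\iint w(y,y')(g(y)-g(y'))^2\,dy\,dy'+\alpha\int_Dg^2d\pi\Big\}.$$

The minimum is over functions equal to $\phi$ off $D$, and it is attained at $\phi$. Let $\phi_j$ be the Lebesgue mean of $\phi$ on $A_j$. If $j\ge1$ and $2^js\le4r_0$, then (9) and Jensen's inequality give

$$\Phi\ge c\sum_{i=1}^j(2^is)^{-\theta}\big[(\phi_{i-1}-\phi_i)^2+\alpha\phi_i^2\big].\tag{12}$$

By Cauchy–Schwarz,

$$(1-\phi_j)^2\le C\Phi\sum_{i=1}^j(2^is)^\theta.\tag{13}$$

(a) We have $e_r=u(x)^\beta\int_{X\setminus A_0}w(x,y)(1-\phi(y))\,dy$. The part of the integral over $|y|>4r_0$ is at most $C$, and the part over $r_0<|y|\le4r_0$ is at least $c$. By (9), the integral therefore has the same order for all $x\in A_0$. Hence

$$e_r\asymp u(x)^\beta s^{-d}\Phi .$$

The lower bounds follow from (13), since $\phi_l=0$. The test function $g=1_{S(r)}$ gives $\Phi\le Cr^{-\theta}$. If $\theta=0$ and $l\ge2$, the function equal to $(1-j/(l-1))^+$ on $A_j$ gives

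$$\Phi\le C\sum_{i<l}\sum_{j>i}2^{-(j-i)d}(j-i)^2/l^2\le C/l .$$

The upper bounds follow because $u(x)\le Cs^2$.

(b) By (13) and $\Phi\le Cr^{-\theta}$, we have $1-\phi_j\le C(2^js/r)^{\theta/2}$ for $j\le l$. On the shells with $j>l$, this bound on $1-\phi$ is trivial. Since $\int p(y,y')\,dy'\ge c$, (11) yields

$$1-\phi(y)\le C|y|^\nu\sum_{j\ge1}(2^js)^d\max\{|y|,2^js\}^{-\nu-d}(2^js/r)^{\theta/2}\le C(|y|/r)^{\theta/2}.$$

(c) The points with $|y|>4r_0$ contribute at most $Cs^d$ to $\Phi$. Therefore,

$$1-E(1+\alpha)^{-T}\ge\int_Dp(x,y)(1-\phi(y))\,dy\ge cs^\theta(\Phi-Cs^d).$$

Let $\theta=0$. Either $\phi_j\le1/2$ for some $j\le\sqrt q$, and we use (13), or there is no such $j$, and we use (12). In both cases, $\Phi\ge c/\sqrt q$.

For $\theta<0$, take $j$ with $r_0<2^js\le2r_0$. The same alternative gives $\Phi\ge c\min\{s^{-\theta},\alpha\}=cs^{-\theta}$. In each case, the term $Cs^d$ is negligible for large $q$.

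(d) Let $K$ be the kernel killed on entering $A_0$, and let $\kappa=1-K1$. The kernel is symmetric in $L^2(\pi)$, and $\sum_nK^n\kappa\le1$. Thus

$$\sum_{n\ge0}\langle\kappa+K\kappa,K^n1_G\rangle_\pi\le2\pi(G).\tag{14}$$

It suffices to show that $w(x,y)\le Cs^{-d}(\kappa+K\kappa)(y)\,u(y)^{-\beta}$. For $|y|\le4r_0$, this follows from (9), since $\kappa(y)u(y)^{-\beta}=\int_{A_0}w(x',y)\,dx'$.

If $|y|>4r_0$ and $w(x,y)>0$, the ball $S(3r_0y/|y|,r_0)$ lies within distance $\bar R$ of $y$. On this ball $\kappa\ge cs^d$, so $K\kappa(y)\ge cs^d$, as required. □

The next lemma passes from occupation times to a prescribed iteration. We use Rota's inequality (Ref. 19): if a Markov kernel $P$ is reversible for a finite measure, then $\|\sup_nP^{2n}g\|_2\le2\|g\|_2$ for $g\ge0$.

**Lemma 4.3.** Let $z=x^*$, $\nu=d$, $s=s_k$, and $J=J_k\ge4\ell\ge4$. Then, for every $n$,

$$P[\,n<T,\ |U_n|>2^{-\ell}r_0\,]\le C\ell^{1/2}J^{-3/2}.$$

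**Proof.** Let $G=X\setminus S(2^{-\ell}r_0)$ and $\psi=\sup_nK^n1_G$. We have $\pi(G)\le C\ell$ and $\pi(X\setminus A_0)\le CJ$. Replacing killing by holding gives a reversible Markov kernel $P\ge K$. Rota's inequality, applied to $1_G$ and $P1_G$, gives $\|\psi\|_2\le C\sqrt\ell$. Hence $\int\psi\,d\pi\le C\sqrt{\ell J}$.

For an integer $j\in[J/4,J/2]$, put $r=2^js$. Before reaching $G$, the chain must leave $S(r)$, which has probability at most $C/J$.

From a point $y'\in S(r)$, the one-step exit probability is at least $cu(y')^\beta r^{-d}$. The density of a move to $y\notin S(r)$ is at most $Cu(y')^\beta|y|^{-2d}$. Conditionally on exit, the exit point therefore has density at most $Cr^d|y|^{-2d}$. By the strong Markov property, the probability in the statement is at most

$$\frac CJ\int_{|y|>2^js}(2^js)^d|y|^{-2d}\psi(y)\,dy .$$

Averaging over $j$ gives the bound $CJ^{-2}\int|y|^{-d}\psi(y)\,dy\le CJ^{-2}\sqrt{\ell J}$. □

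## 5. Convergence Results

We begin with the critical value of $\nu$.

**Theorem 5.1.** Let Assumptions 3.1 and 3.2 hold. Run $SA(d)$ with any $Y_0\ne x^*$, $\delta_0>0$, and $\bar R>0$.

(a) For every $\eta>0$, there are $c,C>0$ such that, for all large $k$,

$$P\Big[e^{-C\sqrt k}\le f_k^*-f^*\le\max\{f(X_k),f(Y_k)\}-f^*\le e^{-c\sqrt k}\Big]\ge1-\eta .$$

(b) For every $\gamma<1/2$, almost surely $f_k^*-f^*\le\exp(-k^\gamma)$ for all large $k$.

**Proof.** *Escape from nonglobal minimizers.* This part holds for all $\nu\le d$. Suppose that the second alternative of Lemma 3.2 occurs with $z\ne x^*$. From some time on, the state is admissible for $z$, the iterates stay in $S(z,r_0)$, and there are infinitely many core times. There are countably many choices of $z$ and of this time, so we may fix both.

At a good core time $\sigma_i$, Lemma 4.2(a) gives a probability at least $c/(J_0+i+3)$ of leaving $S(z,r_0)$ before the next core time. By Lemma 4.1(c), these probabilities have infinite sum. An exit therefore occurs almost surely, a contradiction.

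Thus $f_k^*\to f^*$ and $\delta_k\to0$. In particular, a core time for $x^*$ with an admissible state is reached almost surely. We restart the clock there and let constants depend on that state. The assertions are asymptotic, so bounded convergence removes this conditioning at the end.

*Upper bound on the record.* Let $\zeta_n=\min\{k:J_k\ge n\}$, which is a core time. By Lemma 4.1(b), the expected number of earlier core times is at most $Cn$. By Lemma 4.2(d), each starts an excursion of conditional mean length at most $Cn$. Hence

$$E\zeta_n\le Cn^2.\tag{15}$$

For $k\ge\zeta_n$, we have $f_k^*\le H_k\le C4^{-n}$. Markov's inequality and Borel–Cantelli along $n=2^i$ give (b).

*Upper bound at a prescribed iteration.* For $0<h<1/4$, put $n=\lceil h\sqrt k\rceil$ and $\ell=\lfloor h^2\sqrt k\rfloor$. By (15), $P[\zeta_n>k]\le Ch^2$ for large $k$.

If $\zeta_n\le k$ and $|Y_k|>2^{-\ell}r_0$, then time $k$ belongs to an excursion started with $J\ge n$. Apply Lemma 4.3, and then Lemma 4.1(b) on dyadic ranges of $J$. The probability of this event is at most

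$$C\ell^{1/2}\,E\sum_i1\{J_{\sigma_i}\ge n\}J_{\sigma_i}^{-3/2}\le C(\ell/n)^{1/2}\le Ch^{1/2}.$$

Outside these two events, $|Y_k|\le2^{-\ell}r_0$ and $u_k\le C4^{-\ell}$. Then $R_k\le2^{-\ell/2}$, except with probability $C2^{-\ell\beta}$, and so

$$\max\{f(X_{k+1}),f(Y_{k+1})\}\le C2^{-\ell}.$$

Since $h$ is arbitrary, the upper bound in (a) follows.

*Lower bound.* Let $N_k$ be the number of core times in $[0,k]$. By telescoping,

$$\sum_i(1+1/k)^{-\sigma_i}\big[1-(1+1/k)^{-(\sigma_{i+1}-\sigma_i)}\big]\le1.\tag{16}$$

The first factor is at least $1/e$ when $\sigma_i\le k$. By Lemma 4.2(c), the expected number of good core times in $[0,k]$ with $J\ge\sqrt k$ is therefore at most $C\sqrt k$. Parts (a) and (b) of Lemma 4.1 give $EN_k\le C\sqrt k$.

Put $N=M\sqrt k$, so that $P[N_k>N]\le C/M$. While $N_j\le N$, we have $\delta_j\ge2^{-N}\delta_0$. The conditional density of $X_{j+1}$ is then at most $CE[R_j^{-d}|\mathcal F_j]\le C2^{Nd/2}$. Thus

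$$P\Big[\min_{1\le j\le k}|X_j|\le2^{-N}\Big]\le C/M+Ck2^{-Nd/2}.$$

The record at the restart exceeds $f^*$ almost surely. Since $M$ is arbitrary, (7) gives the lower bound in (a). □

No other value of $\nu$ has these properties.

**Theorem 5.2.** Let Assumptions 3.1 and 3.2 hold.

(a) Let $\nu>d$, and let $Y_0$ be close enough to a regular minimizer $z\ne x^*$. Then, with positive probability, $f_k^*\ge f(z)$ for all $k$.

(b) Let $\nu<d$. Then $f_k^*\to f^*$ almost surely, but for small $\epsilon$,

$$\liminf_{k\to\infty}\frac1k\sum_{j=1}^kP[Y_j\notin B_\epsilon]>0,$$

and the same holds for the candidates.

**Proof.** (a) Let $Y_0\in S(z,r_0)$, and normalize at $z$. Any finite number of consecutive moves into $S(\min\{r_0,\sqrt{aH_k}/2\})$ has positive probability. By (10), we reach with positive probability a core time with $V\le\log2$ and an arbitrarily small core radius $s$.

By Lemmas 4.2(a) and 4.1(b), the probability of ever leaving $S(r_0)$ afterward is at most

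$$CE\sum_i(s_{\sigma_i}/r_0)^\theta\le C(s/r_0)^\theta<1 .$$

(b) Convergence of the record was proved above, and we restart the clock in the same way. Core times with $s_j^{-\theta}>1/k$ have $J_j\le C\log k$. Hence (16) and Lemmas 4.2(c) and 4.1 give $EN_k\le C\log k$.

Call a time *outer* if $|Y_j|>r_0$. The times which are neither outer nor core times form runs in $D=S(r_0)\setminus S(s_j)$. Each run follows a core time or an outer time.

By Lemma 4.2(a), from any point of a dyadic shell in $D$, the chain leaves $S(r_0)$ before revisiting that shell or the core with probability at least $c$. A run following a core time thus has mean length at most $C(J+1)$.

A run following an outer time has entrance density at most $C$. For the kernel killed outside $D$, the killing probability satisfies $\kappa u^{-\beta}\ge c$, by (9). The argument for (14) bounds the mean length of this run by $C\pi(D)\le C$.

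Counting the times in $[0,k]$, we obtain

$$kP[N_k\le k^{1/3}]\le C\sum_{j\le k}P[|Y_j|>r_0]+Ck^{2/3}.$$

The probability on the left tends to 1, which proves the claim for $Y_j$. Finally, $|X_{j+1}|\ge|Y_j|$ with conditional probability at least $1/2$. □

We now show that the square root is not an accident of (2).

**Definition 5.1.** An algorithm of the form of Steps 1–5, with hits defined through (3), is an *equilibrium algorithm* if the conditional law of $(t_k,R_k)$ is proportional to

$$\exp(-f(Y_k)/t)\,\mu_k(dt,dR),$$

where the measure $\mu_k$ changes only at hits. At a hit, the new measure may depend arbitrarily on $k$ and on all observations.

This class contains $SA(\nu)$, for which $\mu_k$ is the image of $t^{-\beta-1}e^{(f_k^*-\delta_k)/t}dt$ under $t\mapsto(t,R(t))$. It also contains every rule which resets the temperature and the radius only at new records.

Call an algorithm *globally convergent* if $f_k^*\to f^*$ almost surely for every $f$ satisfying Assumptions 3.1 and 3.2. We need two general facts. The second uses a standard argument; see Ref. 20.

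**Lemma 5.1.** Consider any algorithm of the form of Steps 1–5. Let $f$ satisfy Assumption 3.1, with $x^*=0$ and $f^*=0$.

(a) For every $\eta>0$, $P[f(X_{k+1})\le\eta f(Y_k)|\mathcal F_k]\le C\eta^{d/2}$.

(b) Suppose that Assumption 3.2 holds, that $\bar R<\operatorname{diam}(X)/2$, and that the algorithm is globally convergent. Then, for some $r>0$, almost surely $|Y_k|>r$ infinitely often.

**Proof.** (a) By (7), the event implies $|X_{k+1}|\le\sqrt\eta\,|Y_k|/a$. For small $\eta$, this requires $R_k\ge|Y_k|/2$. Comparing volumes gives the bound.

(b) For small $r$, there is an open ball $B\subset X\setminus Z$ at distance more than $\bar R+r$ from 0. If $|Y_k|\le r$ eventually, only finitely many points of $B$ are evaluated. If this has positive probability, then some fixed ball $B'\subset B$, with rational center $y$ and rational radius, contains no evaluated point with positive probability.

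For large $M$, the function $\min\{f,M|\cdot-y|^2-1\}$ on $X$ equals $f$ off $B'$. It satisfies both assumptions, with the set $Z\cup\{y\}$, because the slope condition passes to a minimum of two functions. With positive probability, the algorithm cannot distinguish it from $f$ and misses its minimum. This contradicts global convergence. □

The next proof uses exponential weights in the manner of Davies (Ref. 21).

**Theorem 5.3.** Let $\bar R<\operatorname{diam}(X)/2$, and consider a globally convergent equilibrium algorithm. Let $f$ satisfy Assumptions 3.1 and 3.2, and let $Y_0\ne x^*$. Then, for every $\gamma>1/2$, almost surely

$$f_k^*-f^*>\exp(-k^\gamma)\quad\text{for infinitely many }k.$$

**Proof.** Normalize at $x^*$, and take $1/2<\alpha<\min\{\gamma,1\}$. Let $\Omega$ be the event that $f_k^*\le\exp(-k^\gamma)$ for all large $k$. We show that, on $\Omega$, the conclusion of Lemma 5.1(b) fails.

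By Lemma 5.1(a), almost surely

$$f(X_{k+1})>k^{-4}f(Y_k)\quad\text{for all large }k.\tag{17}$$

On $\Omega$, for large $k$, at least $ck^\gamma/\log k$ hits are therefore needed to take the record from its first value below $\exp(-k^\gamma/2)$ to $f_k^*$. By (4), each of them at least halves the excess of $H$ over that first value. Hence

$$H_k\le\exp(-2k^\alpha)\quad\text{for all large }k.\tag{18}$$

*Reduction to fast loops.* For a time $j$ which follows a hit, put

$$H=H_j=e^{-2L},\quad q=\lceil L^{1/\alpha}\rceil,\quad s=s_j,\quad H'=4s^2/a,\quad A=\{H'<f\le q^4H'\}.$$

Let $F=X\setminus S(r)$, with $r$ from Lemma 5.1(b). Say that a *fast loop* starts at $j$ if $L\ge j^\alpha$ and the following happens within $q$ iterations and before the next hit: the iterate visits $F$ and then $A$, and no step divides $f$ by more than $q^4$.

Suppose that $\Omega$ holds and $Y_k\in F$ for a large $k$. Let $j\le k$ follow the last hit, and let iteration $j'\ge k$ be the next hit. Since $H_{j'}=H$, (18) gives $j'\le q$ and $L\ge j^\alpha$. By (17), $f(Y_{j'})\le q^4H$, and the descent from $F$ cannot jump over $A$. So a fast loop starts at $j$.

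There are infinitely many hits on $\Omega$, so it suffices to show that there are finitely many fast loops.

*Probability of a fast loop.* Condition on the history at a large time $j$ with $L\ge j^\alpha$. Put

$$\omega(v)=\int e^{-v/t}\,d\mu_j,\qquad\pi(dy)=\omega(f(y))\,dy\ \text{ on }X\cap\{f>H\}.$$

The function $\omega$ is nonincreasing. Until the next hit, accepted moves stay in $\{f>H\}$ and have density $p$ satisfying

$$\omega(f(x))\,p(x,y)=\int e^{-\max\{f(x),f(y)\}/t}\,\frac{1\{|x-y|\le R\}}{m(S(0,R))}\,d\mu_j\le\frac{C\,\omega(f(y))}{|x-y|^d}.\tag{19}$$

We discard the points where $\omega(f(y))=\infty$, which a well-defined algorithm does not visit before the next hit. The kernel $K$, killed at the next hit, is then a symmetric contraction of $L^2(\pi)$.

Since $|Y_j|\le s$, reaching $F$ within $q$ iterations requires a move of length at least $s/q$ from a point of $S(2s)$, where $f\le H'$. Let $g_i$ be the $\pi$-density of $Y_{j+i}$ on the event that it results from such a move and no hit has occurred. By (19),

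$$\|g_i\|_2^2\le\|g_i\|_\infty\le C(q/s)^d/\omega(H').$$

Also, $\pi(A)\le C(q^2s)^d\omega(H')$. The unknown weight thus cancels:

$$\|g_i\|_2^2\,\pi(A)\le Cq^{3d}.$$

Let $Q$ be $K$ without the moves which divide $f$ by more than $q^4$. The probability of a fast loop is at most

$$\sum_{i,i',n\le q}\langle g_i,K^{i'}1_FQ^n1_A\rangle_\pi\le Cq^{3+3d/2}\max_{1\le n\le q}\|1_FQ^n1_A\|.\tag{20}$$

Put $b=4\log q$, $\eta=L/(2qb^2)$, and $Q_\eta=f^\eta Qf^{-\eta}$. For pairs with $|\log(f(x)/f(y))|\le b$, the symmetric part of $Q_\eta$ is at most $\cosh(\eta b)$ times $K$. For the other pairs, only the ascent is present, with a weight below 1. Therefore,

$$\langle g,Q_\eta g\rangle_\pi\le\cosh(\eta b)\|g\|_2^2,\qquad\|\exp(nQ_\eta)\|\le\exp(n\cosh\eta b).$$

By positivity, $Q_\eta^n\le(n!/n^n)\exp(nQ_\eta)$ as kernels. Since $\eta b\le1$, Stirling's formula gives $\|Q_\eta^n\|\le C\sqrt n\exp(n\eta^2b^2)$. For large $L$, we have $\sup_Af/\inf_Ff\le e^{-L}$. Hence

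$$\|1_FQ^n1_A\|\le C\sqrt q\,\exp(-\eta L+q\eta^2b^2)=C\sqrt q\,\exp\big(-L^2/(4qb^2)\big).$$

Because $1/\alpha<2$, the bound (20) is at most $C\exp(-L^c)\le C\exp(-j^{c\alpha})$. This is summable in $j$, so $P[\Omega]=0$. □

Theorems 5.1(b) and 5.3 show that $SA(d)$ has the optimal almost sure exponent in its class. To pass the barrier, one must leave the class. The familiar device of reheating does this, and it also removes Assumption 3.2.

Choose $b_j$ uniformly in $\{2^j,\dots,2^{j+1}-1\}$, independently for $j\ge1$. Call the iterations $b_j,\dots,b_j+j-1$ *free*, and use $t_k=1$ and $R_k=\bar R$ in them. The other iterations, called *ordinary*, use (2). Rule (3) is used throughout.

**Theorem 5.4.** Let Assumption 3.1 hold, let $\nu>d$, and insert free iterations as above. Let $\tau_\epsilon=\min\{k:f_k^*\le f^*+\epsilon\}$. Then, for all $k\ge2$ and $0<\epsilon\le1/2$,

$$P[X_k\notin B_\epsilon\text{ or }Y_k\notin B_\epsilon]\le C\,\frac{\log(k/\epsilon)}k,\qquad E\tau_\epsilon\le C\log(1/\epsilon).$$

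**Proof.** Normalize at $x^*$, and condition on the $b_j$.

*Reaching an admissible state.* By (8), a fixed number of consecutive free iterations produces a candidate with $f\le ar_0^2/8$ with probability at least $c$. If the state is not admissible, this multiplies $H$ by at most $5/8$. A bounded number of such events makes the state admissible forever. For large $k$, there are at least $c\log^2k$ disjoint trials before time $k$. Thus

$$P[\text{the state at time }k\text{ is not admissible}]\le C\exp(-c\log^2k).\tag{21}$$

*Ordinary iterations.* Start from an admissible state with $V\le v$. Say that the state is *$n$-deep* if $\max\{|Y|,s\}\le2^{-n}r_0$. We claim that, for $n\ge1$, an $n$-deep state is reached in mean time at most $C(n+v)$.

Put $G_0=X\setminus S(r_0)$ and $G_i=S(2^{1-i}r_0)\setminus S(2^{-i}r_0)$. Fix a small $h>0$. From $G_i$, the chain reaches the core or $S(h2^{-i}r_0)$ within a bounded number of steps with probability at least $c$. This follows from (9) for $i\ge1$, and from (6) and (8) for $i=0$.

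By Lemma 4.2(b), the chain then enters the core before returning to $G_i$ with probability at least $1/2$. So the mean time until an $n$-deep state or a core time is at most $Cn$. From a core time, $E\zeta_n\le C(n+v)$ by Lemma 4.1(b), because excursions now have bounded mean length by Lemma 4.2(d). This proves the claim.

From an $n$-deep state, Lemmas 4.2(a), 4.2(b), and 4.1(b) give

$$P[\text{ordinary iterations ever leave }S(2^{-n/2}r_0)]\le C(1+v)2^{-n\theta/4}.\tag{22}$$

*The bound at time $k$.* Up to time $k$, we always have $V\le C\log k$. Take $n=\lceil M\log(k/\epsilon)\rceil$, with $M$ a large constant. By the claim and the Markov property, a stretch of $A$ ordinary iterations before time $k$, started from an admissible state, fails to reach an $n$-deep state with probability at most $2e^{-cA/n}$.

Now let $A$ be the number of consecutive ordinary iterations ending with iteration $k-1$. For $k\ge4$, this stretch starts after time $k/4$. Averaging over the $b_j$, we have $P[A\le i]\le C(i+\log k)/k$, and so $Ee^{-cA/n}\le Cn/k$.

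Together with (21) and (22), this shows that, outside an event of probability $Cn/k$, iteration $k-1$ is ordinary, $|Y_{k-1}|\le2^{-n/2}r_0$, and $u_{k-1}\le C2^{-n}$. Then $R_{k-1}\le2^{-n/4}$, except with probability $C2^{-n\beta/2}$. For large $M$, the first bound follows.

*The hitting time.* For large $j$, the block $[2^j,2^{j+1})$ contains $2^{j-2}$ consecutive ordinary iterations. Hence

$$P[\tau_\epsilon>2^{j+1}]\le Ce^{-cj^2}+2\exp\big(-c2^j/(j+\log(1/\epsilon))\big).$$

Multiplying by $2^{j+1}$ and summing gives the second bound. □

Little can be gained over these bounds. By Lemma 5.1(a), the logarithm of the record error falls by at most $C$ per iteration in conditional mean. Thus, for $Y_0\ne x^*$ and small $\epsilon$, every algorithm of the form of Steps 1–5 has $E\tau_\epsilon\ge c\log(1/\epsilon)$. In the setting of Lemma 5.1(b), $\sum_kP[Y_k\notin B_\epsilon]=\infty$ for small $\epsilon$, so the power of $k$ in the first bound is also optimal; compare Proposition 1 of Ref. 9.

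## 6. Conclusions

Tying both the temperature and the radius to the record can replace the cooling schedule altogether. On the nondegenerate class considered here, rule (2) does so exactly when the number of degrees of freedom equals the dimension. The candidates then converge at the rate $\exp(-\Theta(\sqrt k))$. For equilibrium algorithms with local steps, the exponent $1/2$ is the price of global convergence, in the almost sure sense of Theorem 5.3.

Our constants are not explicit, and nothing is claimed about their growth with $d$. The choice $\nu=d$ is matched to interior minima with quadratic growth. It remains open whether a rule without a schedule can find the critical value by itself for boundary or degenerate minima, and whether the results extend to the model-based candidate distributions suggested in Ref. 1.
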